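# A CLASSIFICATION OF THE UNIFORMLY CONTINUOUS LOCATION FAMILIES THAT HAVE MAJORIZING ESTIMATORS AT ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

An estimator is *majorizing* if it maximizes the worst-case probability of success at every tolerance simultaneously. Schulman and Vazirani proved that the sample mean is majorizing for the Gaussian location family, and asked about other families. We answer this question for uniformly continuous densities on $\mathbb R^d$, with error measured by a convex body. Such a density has majorizing estimators at all large sample sizes, for some body, if and only if it is an affine image of a product of Gaussians and densities proportional to $\exp(-c\sum_\lambda e^{\lambda\cdot y})$, where $\lambda$ runs over the vertices of a centered simplex. The estimator then has a closed form and, for a suitable ellipsoid, is majorizing at every sample size. From dimension two on, the list includes densities that are not centrally symmetric.

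We also determine which of these densities qualify for the standard Euclidean ball when $d\le3$, and we classify the uniform distributions on convex bodies that qualify for some ellipsoid.

## 1. Introduction

A sampling algorithm is judged by the probability that its output lies within a given tolerance of the truth. In general the best way to combine the samples depends on the tolerance. Schulman and Vazirani [15] showed that for Gaussian samples it does not: the sample mean is best, in the worst case over the unknown location, for all tolerances at once. They called such an estimator majorizing. Their main open question was whether the notion applies to other families of distributions.

In this paper we find how far their theorem extends among location families with uniformly continuous densities. Here is an example. Let $\lambda_1,\lambda_2,\lambda_3$ be unit vectors in the plane at angles of $120^\circ$, and draw $x_1,\dots,x_n$ from an unknown translate of

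$$f(y)\propto\exp\left(-e^{\lambda_1\cdot y}-e^{\lambda_2\cdot y}-e^{\lambda_3\cdot y}\right).$$

This density has no center of symmetry. Nevertheless, for every $n$ and every $\varepsilon$, the estimator

$$T=\frac23\sum_{k=1}^3\lambda_k\log\sum_{i=1}^n e^{\lambda_k\cdot x_i}$$

has the greatest possible worst-case probability of falling within Euclidean distance $\varepsilon$ of the location.

There is such a density for a simplex of any dimension, and one can take products of these densities with each other and with Gaussians. Verifying these examples is easy. Most of the paper is devoted to the converse: up to affine maps, no other uniformly continuous density has majorizing estimators at all large sample sizes, whatever convex body is used to measure the error. We do not assume that the density is positive, differentiable, symmetric or unimodal, or that it has any moments.

## 2. The model and our results

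Let $f$ be a probability density on $\mathbb R^d$. We observe independent samples $x_1,\dots,x_n$ from $f(\cdot-\theta)$, with $\theta$ unknown. Estimators of $\theta$ are Borel measurable and may be randomized.

A *tolerance body* is a compact convex set $K$ with $0$ in its interior; it need not be symmetric. We write $\|t\|=\min\{r\ge0:t\in rK\}$ and reserve $|t|$ for Euclidean length. Ellipsoids are always centered at $0$. The $\varepsilon$-quality of an estimator $S$ is

$$Q_S^\varepsilon=\inf_\theta P_\theta(\|S-\theta\|\le\varepsilon).$$

**Definition 1** ([15]). Given $f$, $K$ and $n$, an estimator $T$ is *majorizing* if $Q_T^\varepsilon\ge Q_S^\varepsilon$ for every estimator $S$ and every $\varepsilon>0$.

**Definition 2.** A density is *simplicial* if, after a translation, it has the form

$$f(y)\propto\exp\Big(-\tfrac12\,y\cdot Ay-\sum_{j=1}^s c_j\sum_{\lambda\in\Lambda_j}e^{\lambda\cdot y}\Big).\tag{1}$$

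Here $\mathbb R^d=E_0\oplus\dots\oplus E_s$ is a direct sum, not necessarily orthogonal, and $A$ is a symmetric positive semidefinite matrix with range $E_0$. For $j\ge1$ we require that $c_j>0$, and that $\Lambda_j$ consist of $\dim E_j+1\ge2$ vectors that span $E_j$ and sum to zero. We allow $s=0$ or $E_0=\{0\}$.

Recall that a density is uniformly continuous exactly when it is continuous and tends to $0$ at infinity. Our main result is:

**Theorem 3.** *For a uniformly continuous density $f$ on $\mathbb R^d$, the following are equivalent.*

*(a) For some tolerance body, there is a majorizing estimator for every sufficiently large $n$.*

*(b) For some ellipsoid, there is a majorizing estimator for every $n\ge1$.*

*(c) $f$ is simplicial.*

For instance, whatever the tolerance body, the logistic, Laplace and Student families fail to have a majorizing estimator for infinitely many $n$. For $d\ge2$ the same holds for every uniformly continuous, spherically symmetric density that is not Gaussian.

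To describe the estimator, let $f$ be as in (1), and let $H_j\subset\mathbb R^{\Lambda_j}$ be the space of vectors with coordinate sum zero. The map

$$t\mapsto\big(At,\ (\lambda\cdot t)_{\lambda\in\Lambda_1},\ \dots,\ (\lambda\cdot t)_{\lambda\in\Lambda_s}\big)$$

is injective, hence an isomorphism of $\mathbb R^d$ onto $E_0\times H_1\times\dots\times H_s$. In these coordinates $f$ is a product. Let $\bar x$ be the sample mean, let $u_\lambda=\log\sum_i e^{\lambda\cdot x_i}$, and define $T$ by

$$AT=A\bar x,\qquad \lambda\cdot T=u_\lambda-\frac1{|\Lambda_j|}\sum_{\mu\in\Lambda_j}u_\mu\quad(\lambda\in\Lambda_j).\tag{2}$$

Let $\Gamma$ be the group of linear maps that act factor by factor, preserving the form $t\cdot At$ on the first factor and permuting the coordinates of each $H_j$.

**Theorem 4.** *Let $f$ be given by (1), and let $K$ be invariant under a subgroup of $\Gamma$ that fixes no nonzero vector. Then for every $n$ the estimator (2) is majorizing. It also minimizes $\sup_\theta E_\theta\psi(\|S-\theta\|)$ among all estimators $S$, for every nondecreasing $\psi:[0,\infty)\to[0,\infty)$.*

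When $s=0$, $A$ is the identity and $K$ is the Euclidean ball, this gives Theorems 2, 3 and 4 of [15].

For a prescribed body, Theorem 3 reduces the problem to simplicial densities, but not all of them need qualify. For the ball in low dimensions we find exactly which ones do.

**Theorem 5.** *Let $d\le3$ and let $K$ be the Euclidean unit ball. A uniformly continuous density has a majorizing estimator for every $n$ if and only if it is simplicial, with a representation in which the vectors of each $\Lambda_j$ have a common length and every two-dimensional $E_j$ with $j\ge1$ is orthogonal to the other summands.*

We also treat one class of discontinuous densities.

**Theorem 6.** *Let $f$ be the uniform density on a convex body $\Omega\subset\mathbb R^d$. There is an ellipsoid for which $f$ has a majorizing estimator for every $n$ if and only if $\Omega$ is an affine image of a product of simplices.*

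### A fixed tolerance

Optimal estimators among those that commute with translations go back to Pitman [9]. Their worst-case optimality among all estimators is classical [3,6]. Abrams et al. [1] continued the work of [15] by constructing optimal estimators at a fixed tolerance for several classes of distributions on the line, and Gupta, Lee, Price and Valiant [5] gave a minimax location estimator for a prescribed probability of success. These estimators generally change with the tolerance or the confidence level. Our question is when they need not change.

### Universal estimators

The closest earlier work is that of Rukhin [11,12], who described the families whose generalized Bayes estimator is the same for all symmetric losses, on the line and for vector parameters. The central condition there is symmetry of the posterior, which leads to a functional equation of d'Alembert type. On the line, (1) gives the Gaussians and the densities proportional to $e^{-a\cosh by}$. These have symmetric posteriors, and we claim no novelty for them.

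For $d\ge2$, majorization involves only the losses that are functions of a single gauge $\|\cdot\|$. This does not force the posterior to be symmetric, as the example in Section 1 shows, so that functional equation is not available. Our contribution is the classification under this weaker requirement, for arbitrary $K$. It brings in the factors with $|\Lambda_j|\ge3$, none of which is centrally symmetric.

### The balance law

In place of symmetry we use a first-order condition, Lemma 7(ii). For the Euclidean ball this is the *balance law* of Magnanini and Sakaguchi [7], which arose in the study of stationary hot spots; see also Sakata [13]. Its use on the nearest facets of a polytope in Section 7 is an idea from that literature (see [8]). Products of simplices also appear, under a different condition on intersections of translates, in work of Gruber [4].

## 3. Majorizing estimators and centers

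For a list $x=(x_1,\dots,x_n)$ put

$$p_x(t)=\prod_{i=1}^n f(x_i+t).$$

This is the likelihood of $\theta=-t$. Call $m$ a *center* of a nonzero integrable function $p\ge0$ if

$$\int_{m+rK}p\ \ge\int_{y+rK}p\qquad\text{for all }y\in\mathbb R^d,\ r>0.$$

By integration over level sets, a center maximizes $y\mapsto\int\varphi(\|t-y\|)p(t)\,dt$ for every bounded nonincreasing $\varphi$.

By a *test function* we mean a function $\Phi(t)=\varphi(\|t\|)$ with $\varphi\in C_c^\infty(\mathbb R)$. It is Lipschitz and has compact support.

**Lemma 7.** *Let $p\ge0$ be integrable and nonzero.*

*(i) If $p_k\to p$ in $L^1$ and $m_k$ is a center of $p_k$, then $(m_k)$ is bounded and its limit points are centers of $p$.*

*(ii) If $m$ is a center of $p$, then $\int\nabla\Phi(t)\,p(m+t)\,dt=0$ for every test function $\Phi$.*

*(iii) If $p$ is continuous, it has at most one center, and a center is a global maximum point of $p$.*

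**Proof.** (i) Choose $r$ so that $rK$ carries more than half the mass of $p$. For large $k$, both $rK$ and $m_k+rK$ carry more than half the mass of $p_k$, so they meet. Thus $(m_k)$ is bounded, and the defining inequalities pass to the limit.

(ii) On $[0,\infty)$, $\varphi$ is a difference of two bounded nonincreasing Lipschitz functions. For each of these, the associated function of $y$ is $C^1$ and is maximized at $m$, so its gradient vanishes there.

(iii) Letting $r\to0$ shows that a center maximizes $p$. For uniqueness, let $\omega(r)=\sqrt{1+r^2}$ and consider

$$y\mapsto\int\big[\omega(\|t-y\|)-\omega(\|t\|)\big]\,p(t)\,dt.$$

For fixed $y$ the bracket is bounded. Every center minimizes this function, as one sees by replacing $\omega$ with $\min(\omega,b)$ and using dominated convergence as $b\to\infty$. The bracket is convex in $y$. If $m\ne m'$ were both centers, the midpoint inequality for $m,m'$ would be strict for all $t$ near $m$, where $p>0$. The midpoint would then give a smaller value. ∎

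The next lemma rests on the classical averaging argument of [3,6], which is also used in [15].

**Lemma 8.** *Let $f$ be a bounded density, and fix $n$ and $K$.*

*(i) Suppose $T$ commutes with translations and $-T(x)$ is a center of $p_x$ whenever $p_x$ is nonzero. Then $T$ has both optimality properties stated in Theorem 4.*

*(ii) If a majorizing estimator exists, then every nonzero $p_x$, $x\in(\mathbb R^d)^n$, has a center.*

**Proof.** For a bounded nonincreasing $\varphi\ge0$, define

$$B_\varphi(x)=\sup_y\int\varphi(\|t-y\|)p_x(t)\,dt,\qquad \beta(\varphi)=\int B_\varphi(0,x_2,\dots,x_n)\,dx_2\cdots dx_n .$$

We claim that

$$\sup_S\inf_\theta E_\theta\varphi(\|S-\theta\|)=\beta(\varphi).\tag{3}$$

Draw $\theta$ uniformly from a cube $C$. The function $B_\varphi$ is invariant under a common translation of the samples. Hence, for any $S$, the event $x_1\in C$ contributes at most $\beta(\varphi)$ to the expectation of $\varphi(\|S-\theta\|)$. The probability of $x_1\notin C$ tends to $0$ as $C$ grows. This proves the upper bound.

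If $S$ commutes with translations, its expectation at every $\theta$ is

$$\iint\varphi(\|t+S(x)\|)\,p_x(t)\,dt\,dx_2\cdots dx_n,\qquad x=(0,x_2,\dots,x_n).$$

For such $x$, let $-S(x)$ be the first point of a fixed dense sequence for which the inner integral is at least $(1-\delta)B_\varphi(x)$. Letting $\delta\to0$ proves (3).

In case (i), $T$ attains $\beta(\varphi)$ for every $\varphi$. Taking $\varphi=1_{[0,\varepsilon]}$ shows that $T$ is majorizing. Taking $\varphi=b-\min(\psi,b)$ and letting $b\to\infty$ gives the statement about $\psi$.

For (ii), enumerate the positive rationals as $r_1,r_2,\dots$, and set $\varphi_k=1_{[0,r_k]}$ and $\varphi=\sum2^{-k}\varphi_k$. By (3), the existence of a majorizing estimator gives $\beta(\varphi)\ge\sum2^{-k}\beta(\varphi_k)$. Since $B_\varphi\le\sum2^{-k}B_{\varphi_k}$ pointwise, equality holds for almost every $x$.

The supremum defining $B_\varphi(x)$ is attained, because the function of $y$ is continuous and vanishes at infinity. When equality holds, a maximizer is optimal for every $r_k$, and so it is a center. Finally, $x\mapsto p_x$ is continuous into $L^1$ because $f$ is bounded. Lemma 7(i) therefore extends the conclusion to every nonzero $p_x$. ∎

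## 4. Simplicial densities have majorizing estimators

**Proof of Theorem 4.** The estimator (2) commutes with translations, since each $\Lambda_j$ sums to zero. Let $\bar u_j$ be the average of $u_\lambda$ over $\Lambda_j$. Substitution in (1) gives

$$p(t):=p_x(t-T)\propto\exp\Big(-\tfrac n2\,t\cdot At-\sum_jc_je^{\bar u_j}\sum_{\lambda\in\Lambda_j}e^{\lambda\cdot t}\Big).$$

Thus $p$ is log-concave and invariant under $\Gamma$.

Fix $r>0$. Convolutions of log-concave functions are log-concave [10], so $y\mapsto\int_{y+rK}p$ is log-concave. It is also continuous and vanishes at infinity. Its maximizers therefore form a nonempty compact convex set, which is invariant under the given subgroup. The centroid of this set is fixed by the subgroup, so it is $0$. Hence $0$ is a center of $p$, and Lemma 8(i) applies. ∎

The group $\Gamma$ fixes no nonzero vector, and it preserves the ellipsoid

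$$\Big\{t:\ t\cdot At+\sum_j\sum_{\lambda\in\Lambda_j}(\lambda\cdot t)^2\le1\Big\}.$$

So (c) implies (b) in Theorem 3. Clearly (b) implies (a).

## 5. There are no other uniformly continuous examples

**Proof of Theorem 3.** It remains to show that (a) implies (c). By Lemma 8(ii), there is an $n_0\ge1$ such that every nonzero $p_x$ with $x$ of length at least $n_0$ has a center.

We first turn this property into a large supply of linear identities. These will show that $f$ is positive and that $-\log f$ satisfies an elliptic system. We then solve the system and determine which exponentials can occur in the solution.

Fix a test function $\Phi_0\ge0$ with integral $1$. The hypothesis and the conclusion are unaffected when an invertible linear map is applied to both $f$ and $K$. We may therefore assume that

$$\int\Phi_0(t)\,tt^{\mathsf T}dt\ \text{ is the identity matrix.}\tag{4}$$

Call a family of continuous real functions *balanced on $\rho K$* if

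$$\int\nabla\Phi(t)\,\Psi\big(g_1(t),\dots,g_k(t)\big)\,dt=0\tag{5}$$

for all members $g_1,\dots,g_k$, all locally bounded Borel functions $\Psi$, and all test functions $\Phi$ supported in $\rho K$. Call it *balanced* if this holds for every $\rho$.

Condition (5) says that the image of the vector measure $\nabla\Phi\,dt$ under $(g_1,\dots,g_k)$ is zero. This image has compact support, so it is enough to check (5) for polynomials $\Psi$. A balanced family remains balanced if we adjoin continuous functions of finitely many members, or locally uniform limits of members. It also remains balanced if every member $g(t)$ is replaced by $g(Rt)$, for one fixed $R>0$.

Call a list $x$ *peaked* if $p_x(0)=\max p_x>0$. Let $z=(z_1,z_2)$ be two maximum points of $f$ at the greatest possible Euclidean distance; they may coincide. If $z_1+t$ and $z_2+t$ are also maximum points, then

$$|z_1+t-z_2|^2+|z_2+t-z_1|^2=2|z_1-z_2|^2+2|t|^2$$

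forces $t=0$. So $0$ is the only maximum point of $p_z$.

**Lemma 9.** *If $p_z>0$ on $\rho K$, the family $\{p_x:x\text{ peaked}\}$ is balanced on $\rho K$.*

**Proof.** Let $g_1,\dots,g_k$ be members of the family; we may assume $g_1=p_z$. The product of $p_z^{n_0}$ with any monomial in the $g_i$ is $p_x$ for a list $x$ of length at least $n_0$. Its only maximum point is $0$, so by Lemma 7(iii) its center is $0$.

By Lemma 7(ii), all moments of the image of $\nabla\Phi\,p_z^{n_0}dt$ under $(g_1,\dots,g_k)$ vanish. This image is therefore zero. The first coordinate $g_1$ is bounded away from zero on $\rho K$, so we may divide by its $n_0$th power to obtain (5). ∎

The following construction will be used twice. Given $y$ with $f(y)>0$, let $m_k=m_k(y)$ be a maximum point of $p_z(t)^kf(y+t)$. Then

$$p_z(m_k)\ge p_z(0)\,\big(f(y)/\max f\big)^{1/k},$$

so $m_k\to0$. Take $k$ copies of $z$ and one copy of $y$, and translate all these points by $m_k$. The result is a peaked list $x^k$, with

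$$p_{x^k}(t)=p_z(m_k+t)^k\,f(y+m_k+t).\tag{6}$$

**Lemma 10.** *The density $f$ is positive everywhere.*

**Proof.** Let $Z$ be the zero set of $f$. We first show that $Z$ has measure zero. Choose $\rho$ with $p_z>0$ on $\rho K$. Take a test function $\Phi\ge0$ with $\Phi(0)>0$, supported in $\rho K$, and with support so small that the $C^1$ function

$$\eta(y)=\int\Phi(t)1_Z(y+t)\,dt$$

vanishes at $z_1$.

Suppose $f(y)>0$. For large $k$, the first factor in (6) is positive on $\rho K$. Applying (5) to $p_{x^k}$ with $\Psi=1_{\{0\}}$ gives $\nabla\eta(y+m_k)=0$. By continuity, $\nabla\eta=0$ on the closure of $\{f>0\}$.

If $\eta(y)=0$, then $Z$ has measure zero near $y$. So $\{f>0\}$ is dense near $y$, and $\eta$ is constant near $y$. Thus $\{\eta=0\}$ is open, closed and nonempty. Hence $\eta\equiv0$, and $Z$ has measure zero.

Now suppose $\zeta\in Z$, and let $B$ be the closed Euclidean unit ball about $\zeta$. For $k\ge n_0$ and $y\in B$, the function $p_z(t)^kf(y+t)$ is nonzero. By Lemma 7 its center $m(y)$ is unique, is a maximum point, and depends continuously on $y$.

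Choose $0<\gamma<\gamma'$ and $\delta>0$ such that $p_z(t)\le\gamma$ for $|t|\ge1$ and $p_z(t)\ge\gamma'$ for $|t|\le\delta$. Since $Z$ has measure zero,

$$c=\min_{y\in B}\max_{|t|\le\delta}f(y+t)>0.$$

Fix $k\ge n_0$ with $c\gamma'^k>\gamma^k\max f$. Then $|m(y)|<1$ for all $y\in B$. By Brouwer's theorem, the map $y\mapsto\zeta-m(y)$ has a fixed point in $B$. At this point $f(y+m(y))=f(\zeta)=0$, which is impossible because $m(y)$ is a maximum point. ∎

Put $V=-\log f$ and $W_x(t)=\sum_iV(x_i+t)$. The function $V$ is continuous and tends to infinity. By Lemmas 9 and 10,

$$\{W_x:x\text{ peaked}\}\ \text{ is balanced.}\tag{7}$$

Let $N(t)=\|t\|^2$. On any compact set $N$ agrees with a test function. So $N$ may replace $\Phi$ in (5) whenever $\Psi(g_1,\dots,g_k)$ has compact support.

**Observation 11.** *If $g\ge0$ is Lipschitz with compact support and $g(0)>0$, then $\int\partial_vN\,\partial_vg\,dt<0$ for every $v\ne0$.*

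Indeed, $N$ is convex, so $\partial_v^2N$ is a nonnegative measure, and the integral equals $-\int g\,d(\partial_v^2N)$. This measure charges every neighborhood of $0$. Otherwise $N$ would be affine along $v$ near $0$, whereas $N(0)=0$ and $N>0$ elsewhere.

**Lemma 12.** *The function $V$ is smooth, and $\nabla\Delta V=M\nabla V$ for a constant real matrix $M$.*

**Proof.** Fix $y$. We first show that the points $m_k$ in (6) satisfy $|m_k|=O(1/k)$. Set

$$U=W_z-W_z(0),\qquad g=(1-U)_+,\qquad g_k=\big(1-U-V(y+\cdot)/k\big)_+ .$$

The functions $g$ and $g_k$ are supported in one compact set, and $\sup|g_k-g|=O(1/k)$. Applying (7) to $z$ and to $x^k$ gives

$$\int\nabla N(t)\,g(t)\,dt=0,\qquad\int\nabla N(t-m_k)\,g_k(t)\,dt=0.$$

So the convex $C^1$ function $J(m)=\int N(t-m)g(t)\,dt$ has $\nabla J(0)=0$ and $|\nabla J(m_k)|=O(1/k)$.

Write $g$ as the sum of a nonnegative function and a smooth nonnegative bump that is positive at $0$. This writes $J$ as the sum of a convex function and a smooth function whose Hessian at $0$ is positive definite, by Observation 11. Hence $\nabla J(m)\cdot m\ge c|m|^2$ near $0$, for some $c>0$. It follows that $|m_k|=O(1/k)$. Choose a limit point $\xi(y)\in\mathbb R^d$ of the sequence $km_k$.

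For a test function $\Phi$, define

$$G_\Phi(y)=\nabla_y\int\Phi(t)V(y+t)\,dt=-\int\nabla\Phi(t)V(y+t)\,dt.$$

Since $\|\cdot\|$ is convex, the second derivatives of $\Phi$ are finite measures with compact support. As $V$ is continuous, $G_\Phi$ is $C^1$. Put $H_\Phi(m)=G_\Phi(z_1+m)+G_\Phi(z_2+m)$. By (7),

$$H_\Phi(0)=0,\qquad kH_\Phi(m_k)+G_\Phi(y+m_k)=0.$$

Passing to the limit along a subsequence, we find

$$G_\Phi(y)=-DH_\Phi(0)\,\xi(y).$$

Here $\xi$ does not depend on $\Phi$. Therefore the components of all the $G_\Phi$ together span a space $\mathcal G$ of dimension at most $d$.

For $\tau>0$, the function $\tau^{-d}\Phi_0(t/\tau)$ is a test function. So the components of

$$\nabla\int\Phi_0(t)V(\cdot+\tau t)\,dt$$

lie in $\mathcal G$. As a distribution, this expression depends smoothly on $\tau\in\mathbb R$. By (4), its value and its second derivative at $\tau=0$ are $\nabla V$ and $\nabla\Delta V$. A finite-dimensional space of distributions is closed, so the components of both lie in $\mathcal G$.

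The $d$ components of $\nabla V$ are linearly independent, because $V$ is not constant along any line. They thus form a basis of $\mathcal G$, which gives $M$. Elliptic regularity applied to $\Delta(\nabla V)=M\nabla V$ shows that $V$ is smooth. ∎

Let $\mathcal V$ be the closed linear span of the constants and the translates of $V$, in the topology of locally uniform convergence of all derivatives. It is closed under translation and differentiation. We say that a subset of a vector space $L$ *positively spans* $L$ if its nonnegative linear combinations fill $L$.

We need the following representation theorem [2], which is elementary in dimension one. *For $\kappa>0$, every nonnegative solution of $\Delta u=\kappa u$ on a Euclidean space has the form $u(y)=\int e^{\lambda\cdot y}d\nu(\lambda)$, where $\nu$ is a finite nonnegative measure on the sphere $|\lambda|^2=\kappa$.*

**Lemma 13.** *Translate $f$ so that $0$ minimizes $V$. Then there is a decomposition $\mathbb R^d=L_0\oplus L_+$ such that*

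$$V(y)=\mathrm{const}+q(y)+\int e^{\lambda\cdot y}\,d\nu(\lambda),\qquad q(y)=\tfrac12\,y\cdot Ay.\tag{8}$$

*Here $A$ is positive semidefinite with range $L_0$, and $\nu$ is a finite nonnegative measure whose compact support $\Lambda\subset L_+\setminus\{0\}$ positively spans $L_+$. Moreover, $\mathcal V$ contains $q$ and every function $e^{\lambda\cdot t}$ with $\lambda\in\Lambda$.*

**Proof.** For $c>\min V$, integration by parts gives

$$H:=\int(c-V)_+D^2V\,dy=\int_{\{V<c\}}\nabla V\,\nabla V^{\mathsf T}dy.$$

This matrix is positive definite, since the compactly supported function $(c-V)_+$ cannot have a vanishing directional derivative. The matrix $MD^2V=D^2\Delta V$ is symmetric, so $MH$ is symmetric. Hence $M$ is similar to the symmetric matrix $H^{-1/2}(MH)H^{-1/2}$. Thus $\mathbb R^d$ is the direct sum of the eigenspaces $L_\kappa$ of $M$, with $\kappa$ real.

Let $\pi_\kappa$ be the Lagrange polynomial that equals $1$ at $\kappa$ and $0$ at the other eigenvalues. Put $V_\kappa=\pi_\kappa(\Delta)V\in\mathcal V$. Then

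$$V=\sum_\kappa V_\kappa,\qquad\nabla V_\kappa=\pi_\kappa(M)\nabla V\in L_\kappa,\qquad\Delta V_\kappa-\kappa V_\kappa=\mathrm{const}.$$

So $V_\kappa$ depends only on the orthogonal projection of $y$ to $L_\kappa$. Together these projections form a linear coordinate system on $\mathbb R^d$. It follows that each $V_\kappa$, viewed on $L_\kappa$, tends to infinity and is minimized at $0$. For $\kappa\ne0$, add a constant to $V_\kappa$ so that $\Delta V_\kappa=\kappa V_\kappa$. There are three cases.

*Case (i): $\kappa<0$.* The integral of $\Delta V_\kappa=\kappa V_\kappa$ over every large ball about $0$ in $L_\kappa$ is negative. So the spherical means of $V_\kappa$ eventually decrease, contradicting $V_\kappa\to\infty$. This case does not occur.

*Case (ii): $\kappa=0$.* Subtracting a multiple of $|y|^2$ from $V_0$ gives a harmonic function on $L_0$ that is bounded below by $-C(1+|y|^2)$. By Liouville's theorem it is a polynomial of degree at most $2$. Hence $V_0=\mathrm{const}+q$, with $q$ as stated. If $0$ is not an eigenvalue, take $L_0=\{0\}$ and $q=0$.

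*Case (iii): $\kappa>0$.* At the minimum, $\kappa V_\kappa=\Delta V_\kappa\ge0$. So $V_\kappa\ge0$, and $V_\kappa(y)=\int e^{\lambda\cdot y}d\nu_\kappa(\lambda)$ for a measure $\nu_\kappa$ on a sphere in $L_\kappa$. Since $V_\kappa\to\infty$, the support of $\nu_\kappa$ lies in no closed half-space of $L_\kappa$ bounded by a hyperplane through $0$. It therefore positively spans $L_\kappa$.

In this last case, let $\lambda$ be a point of the support. It is the unique maximizer of $\mu\mapsto\lambda\cdot\mu$ on the sphere. As $R\to\infty$, the probability measures proportional to $e^{R\lambda\cdot\mu}d\nu_\kappa(\mu)$ thus converge to the point mass at $\lambda$. Consequently $V_\kappa(R\lambda+t)/V_\kappa(R\lambda)\to e^{\lambda\cdot t}$ locally uniformly with all derivatives, and $e^{\lambda\cdot t}\in\mathcal V$.

Take $L_+=\bigoplus_{\kappa>0}L_\kappa$ and $\nu=\sum_{\kappa>0}\nu_\kappa$. ∎

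By (8), the Hessian of $V$ is positive definite everywhere. This allows us to enlarge the family (7).

**Lemma 14.** *The family $\{W\in\mathcal V:\nabla W(0)=0\}$ is balanced.*

**Proof.** Let $\mathcal B$ be the closure, under locally uniform convergence, of the span of the constants and the functions in (7). It is balanced, so it suffices to show that it contains the stated family.

Consider first $W=\sum_ia_iV(y_i+\cdot)$ with $\nabla W(0)=0$. If the $a_i$ are positive rationals, then by convexity $W$ is a multiple of $W_x$ for a peaked $x$. If they are positive reals, approximate them by rationals and translate each approximant so that its minimum is at $0$. By strict convexity the translations tend to $0$, so $W\in\mathcal B$.

For real $a_i$, separate the terms by sign to write $W=W_+-W_-$, where $\nabla W_+(0)=\nabla W_-(0)$. The image of $\nabla V$ contains a neighborhood of $\nabla V(0)=0$. So we can add one term $aV(y+\cdot)$, with $a>0$, to both $W_+$ and $W_-$ so that their gradients vanish at $0$. Again $W\in\mathcal B$.

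Finally, choose $y_1,\dots,y_d$ such that the vectors $\nabla V(y_i)$ form a basis. For $W\in\mathcal V$, let $a_i(W)$ be the coordinates of $\nabla W(0)$ in this basis. The continuous map $W\mapsto W-\sum a_i(W)V(y_i+\cdot)$ sends a dense subspace of $\mathcal V$ into $\mathcal B$, and hence sends all of $\mathcal V$ there. It fixes every $W$ with $\nabla W(0)=0$. ∎

If $L_+=\{0\}$, then $f$ is Gaussian and we are done. Assume otherwise. A *relation* on a finite set $\Lambda'$ of vectors is a vector $a\in\mathbb R^{\Lambda'}$ with $\sum a_\lambda\lambda=0$.

**Lemma 15.** *Let $\Lambda'\subset\Lambda$ be finite and positively span $L_+$. Then the space $\mathcal R$ of relations on $\Lambda'$ contains the all-ones vector and is closed under coordinatewise multiplication.*

**Proof.** The set $\mathcal R_+$ of strictly positive relations is open in $\mathcal R$. It is nonempty, because $-\sum_{\Lambda'}\lambda$ is a nonnegative combination of $\Lambda'$. Fix $a\in\mathcal R_+$ and set $F(t)=\sum a_\lambda e^{\lambda\cdot t}$. By Lemmas 13 and 14, the pair $\{F,q\}$ is balanced.

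Let $h(t)=\max_{\lambda\in\Lambda'}\lambda\cdot t$, and let $C_\lambda$ be the cone on which $\lambda$ is the unique maximizer. These cones cover almost all of $\mathbb R^d$. Write

$$R^{-1}\log F(Rt)=h(t)+\ell_R(t)/R.$$

The functions $\ell_R$ are uniformly bounded, and $\ell_R\to\log a_\lambda$ on $C_\lambda$ as $R\to\infty$.

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi\ge0$ and $\chi(0)>0$. The sets $\{h\le c,\ q\le c\}$ are compact, and $q(Rt)=R^2q(t)$. Since balance is preserved by dilation,

$$\int\nabla N\;\chi(q)\,\chi(h+\ell_R/R)\,dt=0\qquad(R\ge1).$$

The integrands are supported in one compact set. Letting $R\to\infty$ gives $\int\nabla N\,\chi(q)\chi(h)\,dt=0$. Subtract this identity, multiply by $R$, and let $R\to\infty$ again. By dominated convergence,

$$\sum_\lambda(\log a_\lambda)\,w_\lambda=0,\qquad\text{where }\ w_\lambda=\int_{C_\lambda}\nabla N\,\chi(q)\,\chi'(h)\,dt.\tag{9}$$

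The vectors $w_\lambda$ do not depend on $a$. Define $\Theta:\mathbb R^{\Lambda'}\to\mathbb R^d$ by $\Theta b=\sum b_\lambda w_\lambda$. Given $0\ne v\in\ker A$, put $b_\lambda=\lambda\cdot v$. Since $\partial_vq=0$, and $\partial_vh=b_\lambda$ on $C_\lambda$, Observation 11 gives

$$v\cdot\Theta b=\int\partial_vN\;\partial_v\big(\chi(q)\chi(h)\big)\,dt<0.$$

Hence $\operatorname{rank}\Theta\ge\dim\ker A=\dim L_+$, and so

$$\dim\ker\Theta\le|\Lambda'|-\dim L_+=\dim\mathcal R.$$

By (9), the coordinatewise logarithm maps $\mathcal R_+$ into $\ker\Theta$, and its derivative is injective. So the two dimensions are equal, and the image is open in $\ker\Theta$. The real analytic map $b\mapsto\sum e^{b_\lambda}\lambda$ vanishes on this image, and therefore on all of $\ker\Theta$.

Thus $\mathcal R_+=\exp(\ker\Theta)$. This set contains the all-ones vector, is closed under multiplication, and spans $\mathcal R$. ∎

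**Lemma 16.** *Let $\Lambda$ be a set of nonzero vectors that positively spans a finite-dimensional space $L\ne\{0\}$. Suppose the conclusion of Lemma 15 holds for each finite subset that positively spans $L$. Then $\Lambda$ is finite and has a partition $\Lambda_1,\dots,\Lambda_s$ such that:*

*(i) the relations on $\Lambda$ are exactly the vectors that are constant on each $\Lambda_j$;*

*(ii) with $E_j=\operatorname{span}\Lambda_j$, we have $L=\bigoplus E_j$ and $|\Lambda_j|=\dim E_j+1\ge2$.*

**Proof.** A subalgebra of $\mathbb R^{\Lambda'}$ that contains the all-ones vector consists of the vectors constant on the blocks of some partition. This gives (i) for any finite $\Lambda'$ that positively spans $L$. Each block then supports exactly one relation up to scale, and every relation splits into relations on the blocks. This gives (ii) for $\Lambda'$.

In particular $|\Lambda'|\le2\dim L$. Every finite subset of $\Lambda$ is contained in such a $\Lambda'$. So $\Lambda$ is finite, and we may take $\Lambda'=\Lambda$. ∎

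Apply Lemma 16 to the support of $\nu$. Since $\nabla V(0)=0$, the masses $\nu(\{\lambda\})$ form a relation. They therefore take a constant value $c_j>0$ on each $\Lambda_j$. With $E_0=L_0$, equation (8) becomes (1). This completes the proof of Theorem 3. ∎

## 6. The Euclidean ball in dimension at most three

**Proof of Theorem 5.** Suppose majorizing estimators exist for every $n$. Take the representation (1) found in Section 5, written in the original coordinates. By Lemma 14, the functions $q$ and $F_j(t)=\sum_{\lambda\in\Lambda_j}e^{\lambda\cdot t}$ form a balanced family.

For the Euclidean ball, this means that every continuous function $g$ of them satisfies $\int_{|t|=r}t\,g(t)\,d\sigma(t)=0$ for all $r$, where $\sigma$ is surface measure. So if $Y$ is a standard Gaussian vector, then $E[Yg(Y)]=0$ whenever the expectation exists. Taking $g=F_j$ gives

$$\sum_{\lambda\in\Lambda_j}e^{|\lambda|^2/2}\lambda=0.$$

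The only relations on $\Lambda_j$ are constant, so $|\lambda|$ is constant on $\Lambda_j$.

Suppose next that $d=3$ and $\dim E_j=2$ for some $j\ge1$. Let $\mu$ span the remaining nonzero summand. Then $(\mu\cdot t)^2$ is a continuous function of $q$ or of the other $F_i$, so we may take $g=(\mu\cdot t)^2F_j$. We have

$$E\big[Y(\mu\cdot Y)^2e^{\lambda\cdot Y}\big]=e^{|\lambda|^2/2}\Big[\big(|\mu|^2+(\mu\cdot\lambda)^2\big)\lambda+2(\mu\cdot\lambda)\mu\Big].$$

Summing over $\Lambda_j$ gives $\sum(\mu\cdot\lambda)^2\lambda=0$. The three numbers $\mu\cdot\lambda$ therefore have equal absolute values. As they sum to zero, they all vanish. Hence $\mu\perp E_j$.

Conversely, assume the stated conditions. By Theorem 4, it is enough to find a group of Euclidean isometries in $\Gamma$ that fixes no nonzero vector.

If every $\Lambda_j$ has two elements, use $t\mapsto-t$. If some $\Lambda_j$ has three, it is an equilateral triangle. Use the rotation of its plane through $120^\circ$, together with the reflection in that plane when $d=3$.

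In the remaining case $\Lambda_1=\{\lambda_1,\dots,\lambda_4\}$. The identity $|\lambda_1+\lambda_2|=|\lambda_3+\lambda_4|$ and the equality of the lengths give $\lambda_1\cdot\lambda_2=\lambda_3\cdot\lambda_4$, and likewise for the other two pairings. So the double transpositions of $\Lambda_1$ are induced by isometries. They generate a transitive group, which fixes no nonzero vector of $H_1$. ∎

## 7. Uniform distributions on convex bodies

**Proof of Theorem 6.** An affine image of a product of simplices can be written as

$$\Omega=\{y:\lambda\cdot y\le h_\lambda\ \text{ for all }\lambda\in\Lambda_1\cup\dots\cup\Lambda_s\},\tag{10}$$

with the $\Lambda_j$ as in Definition 2 and $E_0=\{0\}$. Conversely, every convex body of this form is such an image. For such a body, define $T$ by (2) with $A=0$ and $u_\lambda=\max_i\lambda\cdot x_i-h_\lambda$. Then $p_x(t-T)$ is a multiple of the indicator of

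$$\{t:\lambda\cdot t\le-\bar u_j\ \text{ for all }j\text{ and all }\lambda\in\Lambda_j\}.$$

It is log-concave and invariant under $\Gamma$, so the argument of Section 4 applies.

For necessity, apply a linear map so that $K$ is the Euclidean unit ball. By Lemma 8(ii), every finite intersection of translates of $\Omega$ with positive volume has a center (we identify a set with its indicator). So does every dilate of such an intersection.

Let $\Lambda$ be the set of outer unit normals at those boundary points of $\Omega$ where the supporting hyperplane is unique. A convex body is the intersection of its supporting half-spaces at such points [14, Section 2.2]. Since $\Omega$ is bounded, $\Lambda$ positively spans $\mathbb R^d$. By Lemma 16, $\Omega$ has the form (10) once we verify the conclusion of Lemma 15 for each finite $\Lambda'\subset\Lambda$ that positively spans $\mathbb R^d$.

Let $I$ be the support of a nonzero nonnegative relation on $\Lambda'$. Put $b_\lambda=1$ for $\lambda\in I$ and $b_\lambda=2$ otherwise. For each $\lambda\in\Lambda'$, choose a boundary point $y_\lambda$ whose unique outer normal is $\lambda$. As $R\to\infty$, the sets

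$$\bigcap_{\lambda\in\Lambda'}\big(R(\Omega-y_\lambda)+b_\lambda\lambda\big)$$

increase, up to a null set, to the polytope $P=\{t:\lambda\cdot t\le b_\lambda,\ \lambda\in\Lambda'\}$. By Lemma 7(i), $P$ has a center $m$.

Since $P$ contains the unit ball about $0$, it contains the unit ball about $m$. Thus $\lambda\cdot m\le b_\lambda-1$ for all $\lambda\in\Lambda'$. Let $I'$ be the set on which equality holds. The relation supported on $I$ shows that $I\subset I'$.

On a sphere about $m$ of radius slightly more than $1$, the complement of $P$ consists of disjoint congruent caps, one in each direction $\lambda\in I'$. Lemma 7(ii) therefore gives $\sum_{I'}\lambda=0$. Taking the inner product with $m$ gives $|I'\setminus I|=0$. We have shown that the indicator of the support of any nonnegative relation is a relation.

A strictly positive relation exists, so the all-ones vector is a relation. Now take any relation $a$, and subtract its minimum entry from every coordinate. Then repeatedly subtract the least positive entry times the indicator of the support. This shows that the indicator of every superlevel set of $a$ is a relation. Hence $a^2$ is a relation, and polarization gives closure under products. ∎

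## 8. Discussion

The proof that (a) implies (c) uses all large sample sizes. Some restriction on $n$ is necessary. For an even log-concave density and $n\le2$, the likelihood is log-concave and centrally symmetric, so there is a majorizing estimator for every symmetric $K$. We do not know whether a single $n\ge3$ already forces a uniformly continuous density to be simplicial.

Two further problems remain. One is to decide, for an arbitrary prescribed $K$, exactly which simplicial densities qualify. Theorem 4 gives a sufficient condition, which we have shown to be necessary for the Euclidean ball when $d\le3$. The other is to remove the continuity assumption from Theorem 3. By the argument of Section 4, products of simplicial densities and uniform densities on simplices have majorizing estimators for a suitable ellipsoid. We know of no density, other than affine images of these, that has them at all sample sizes.

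Finally, we have not addressed whether the majorizing estimator is unique, which is proved in [15] for the Gaussian on the line.
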